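# Replicator Dynamics and Φ-Regret Beyond 2×2 Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Piliouras et al. (2021) showed that in generic $2\times2$ games the replicator dynamics (RD) minimizes strong swap regret, the regret against all measurable maps of mixed strategies. We extend this theorem and locate the limits of such extensions. First, we determine the strong swap regret of RD in every bimatrix game. It equals external regret if the player's payoff differences have rank at most one, and otherwise it equals dynamic regret from almost every initial condition. Second, we prove that in every $2\times m$ game, with no genericity assumption, both players have bounded mosaic regret for every semialgebraic partition and every interior initial condition. Third, we classify almost all zero-sum games of every size. Mosaic regret is bounded if the equilibrium uses at most two strategies per player. Otherwise, even ordinary swap regret grows linearly from a set of initial conditions of positive measure.

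## 1 Introduction

A regret guarantee says more about a learning algorithm when it holds against more deviations. The $\Phi$-regret framework (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007; Gordon et al., 2008) allows deviations that depend on the learner's current mixed strategy. Algorithms designed for rich classes of such deviations are elaborate, so it is natural to ask how much a simple algorithm already achieves.

Piliouras et al. (2021) proved that RD in self-play minimizes *strong swap regret*, which allows all measurable deviations, in generic $2\times2$ games. They also introduced *mosaic regret*, which allows piecewise affine deviations. They reported numerical evidence that it vanishes, for a particular partition, in some $3\times3$ zero-sum games. They noted that it does not vanish in Rock–Paper–Scissors when both players start at the same point, and they left larger games open.

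Later work has concentrated on adversarial utilities. Gradient and mirror descent control deviations that derive from a potential (Ahunbay, 2024; Cai et al., 2025). Soleymani et al. (2026) characterize the regular deviations that these methods control by exactness of a one-form, and they show that the associated equilibria are the correlated equilibria when strategy sets are intervals. Piliouras et al. (2026) use the fact that RD has bounded ordinary swap regret with two strategies. With three or more strategies, however, most deviations are not exact, and an adversarial lower bound does not tell us what happens in self-play. The self-play counterexamples in Rock–Paper–Scissors (Piliouras et al., 2021; Paes Leme et al., 2024) use symmetric initial conditions, which form a null set.

Our main positive result is that both players have bounded mosaic regret in all $2\times m$ games. The same holds in almost every zero-sum game whose equilibrium uses at most two strategies per player. We then show that the guarantee fails in almost every other zero-sum game. For strong swap regret we obtain an exact formula in all bimatrix games. Its first half removes the genericity and self-play assumptions from the $2\times2$ theorem, and its second half explains why larger games call for mosaic regret instead.

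Sections 2 and 3 fix notation and definitions. Section 4 states the results and proves the exact formula and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Game Theory

An $n\times m$ game, with $n,m\ge2$, is a pair of matrices $A,B\in\mathbb R^{n\times m}$. When the row and column players use mixed strategies $x$ and $y$, their utility vectors are $Ay$ and $B^\top x$. The *reduced rank* of the row player is the rank of the matrix $\tilde A$ with rows $A_i-A_1$, $i\ge2$. The column player's reduced rank is defined likewise from $B^\top$. A player with two strategies has reduced rank at most one.

Consider a zero-sum game ($B=-A$) with value $v$. We call it *regular* if the following hold.

1. It has a unique equilibrium $(x^*,y^*)$, whose supports $S,S'$ have the same size $k$.
2. The gaps $\delta_i=v-(Ay^*)_i$ and $\delta'_j=(A^\top x^*)_j-v$ are positive off the supports.
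3. The bilinear form $A$ is nondegenerate on pairs of vectors with coordinate sum zero supported on $S$ and $S'$.

It is classical that almost every zero-sum game is regular (see Bohnenblust et al., 1950).

### 2.2 Replicator Dynamics

A learner facing locally bounded measurable utilities $u^t$ follows RD if $\dot x_i=x_i(u_i-\langle x,u\rangle)$, or equivalently
$$x_i^t\ \propto\ x_i^0\exp\int_0^t u_i^s\,ds. \tag{1}$$
In self-play both players do so. **All initial conditions are interior.** The constants $C,c,\varepsilon>0$ may change from line to line. They may depend on the game, the initial condition and the partition, but never on time or on the deviation.

## 3 From External Regret to Mosaic and Strong Swap Regret

The regret against a map $\phi$ from the simplex to itself is
$$R_T(\phi)=\int_0^T\langle\phi(x^t)-x^t,u^t\rangle\,dt .$$
Taking the supremum over a class of maps gives the following notions:

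- *external regret* $\mathrm{Ext}_T$, for constant maps;
- *swap regret* $\mathrm{Swap}_T$, for linear maps;
- *mosaic regret* $\mathrm{Mos}^\Omega_T$, for maps that are affine on each cell of a finite partition $\Omega$;
- *strong swap regret* $\mathrm{Str}_T$, for all Borel maps.

We also use *dynamic regret*, $\mathrm{Dyn}_T=\int_0^T(\max_iu_i^t-\langle x^t,u^t\rangle)\,dt$. Clearly
$$\mathrm{Ext}_T\le\mathrm{Swap}_T\le\mathrm{Mos}_T^\Omega\le\mathrm{Str}_T\le\mathrm{Dyn}_T .$$
A regret is *minimized* if it is $o(T)$, and *linear* if its ratio to $T$ has positive lower limit. Integrating $\dot x_i/x_i$ gives the standard identity
$$R_T(e_i)=\ln(x_i^T/x_i^0)\le\ln(1/x_i^0). \tag{2}$$

A partition is *semialgebraic* if the cell containing a point is determined by the signs of finitely many polynomials. Bins, triangulations and all other polyhedral partitions qualify. We say that **mosaic regret is bounded** if $\sup_T\mathrm{Mos}_T^\Omega<\infty$ for every semialgebraic $\Omega$. Piliouras et al. (2021) place no condition on the cells. Remark 5.4 shows that some condition is necessary already in $2\times3$ games.

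## 4 Analysis of Replicator Dynamics in Larger Games

We begin by stating the three main results.

**Theorem 4.1.** *Fix any bimatrix game and one of its players.*

*(a) If the player's reduced rank is at most one, then for every initial condition and every $T$,*
$$\mathrm{Str}_T=\mathrm{Ext}_T\le\max_i\ln(1/x_i^0),$$
*however the opponent plays. The same holds for a learner with two strategies facing arbitrary utilities.*

*(b) If the reduced rank is at least two, then in self-play, from almost every initial condition, $\mathrm{Str}_T=\mathrm{Dyn}_T$ for every $T$.*

**Theorem 4.2.** *In every $2\times m$ game and from every initial condition, RD in self-play gives the row player bounded strong swap regret and the column player bounded mosaic regret.*

**Theorem 4.3.** *For all $n,m\ge 2$, the following hold for RD in self-play in almost every $n\times m$ zero-sum game, where $k$ is the size of the equilibrium supports.*

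*(a) If $k\le2$, both players have bounded mosaic regret from every initial condition. If $k=1$, their strong swap regret is bounded too.*

*(b) If $k\ge2$, each player with at least three strategies has linear strong swap regret from almost every initial condition.*

*(c) If $k\ge3$, both players have linear swap regret from a set of initial conditions of positive measure. This set has density one at the equilibrium: its proportion among the initial conditions within distance $r$ of the equilibrium tends to one as $r\to0$.*

Padding Matching Pennies or Rock–Paper–Scissors with strictly dominated strategies and perturbing gives open sets of zero-sum games with $k=2$ or $k=3$. Hence the theorems identify exactly the game sizes at which each guarantee always holds.

**Corollary 4.4.** *RD minimizes strong swap regret for both players, in all $n\times m$ games and from all initial conditions, if and only if $n=m=2$. It does so for mosaic regret over semialgebraic partitions if and only if $\min(n,m)=2$.*

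### 4.1 Strong Swap Regret in Arbitrary Games

Part (a) of Theorem 4.1 is the elementary half. It sharpens the telescoping argument for two actions in Piliouras et al. (2021, Section 5.2), and it is a one-dimensional instance of the exactness principle recalled in the introduction.

*Proof of Theorem 4.1(a).* In both situations $u^t=\lambda^t\mathbf 1+\dot w^t\gamma$ for a fixed vector $\gamma$ and a locally Lipschitz scalar $w$ with $w^0=0$. By (1), $x^t=X(w^t)$, where $X(w)_i\propto x_i^0e^{\gamma_iw}$. The change of variables formula holds for bounded Borel integrands and does not require $w$ to be monotone. It gives
$$R_T(\phi)=\int_0^{w^T}\langle\phi(X(w))-X(w),\gamma\rangle\,dw .$$
This is maximized by a constant map $\phi\equiv e_i$, with $\gamma_i$ largest if $w^T\ge0$ and smallest otherwise. Now apply (2). ∎

The cancellation above occurs because the learner retraces its own path. In higher rank, the next lemma rules this out.

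**Lemma 4.5.** *Let $c$ be a real-analytic unit-speed curve in Euclidean space, defined on an open interval. Only countably many pairs $s<s'$ satisfy $c(s)=c(s')$ and $c'(s)\ne c'(s')$.*

*Proof.* It suffices to show that each such pair is an isolated zero of $(s,s')\mapsto c(s)-c(s')$. If the two tangents are linearly independent, this map is an immersion at the pair, and hence locally injective.

Otherwise $c'(s')=-c'(s)$. Near $s$ and near $s'$, parametrize the curve analytically by the coordinate $\langle c-c(s),c'(s)\rangle$. If the zero is not isolated, the two parametrizations agree along a sequence of nonzero parameters tending to $0$, and so they coincide. Thus $c(s+h)=c(s'-h)$ for small $h$, and by analyticity for all $h\in[0,s'-s]$. Differentiating at $h=(s'-s)/2$ gives $c'((s+s')/2)=0$, a contradiction. ∎

*Proof of Theorem 4.1(b).* Consider the row player. The interior states with $\tilde Ay=0$ form a set $Z$ that is empty or a manifold of codimension at least two. The orbits meeting $Z$ fill a smooth image of $Z\times\mathbb R$, which is a null set. Fix any other orbit.

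The analytic curve $z^t=(\ln(x_i^t/x_1^t))_{i\ge2}$ has velocity $\tilde Ay^t\neq0$, and the direction of this velocity determines the player's best responses. Parametrize the curve by arc length and apply Lemma 4.5. For all but countably many $t$, every time $t'$ with $x^{t'}=x^t$ has the same best responses as $t$.

For $x$ on the path $\{x^t:t\ge0\}$, let $\tau(x)$ be the time of the first visit. This function is Borel because each set $\{\tau\le T\}$ is compact. Let $\phi(x)$ be the pure best response of least index at time $\tau(x)$, and put $\phi=e_1$ off the path. Then $\phi(x^t)$ is a best response for almost every $t$, so $R_T(\phi)=\mathrm{Dyn}_T$ for all $T$. ∎

### 4.2 Utilities with a Single Oscillating Direction

Mosaic regret can remain bounded when the learner retraces its path only asymptotically. The difficulty is that deviations are discontinuous, so exponentially small probabilities may decide which cell the learner occupies. The following lemma gives the criterion used in both of our positive cases.

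**Lemma 4.6.** *Suppose that RD faces utilities*
$$u^t=\lambda^t\mathbf 1-\delta+\dot w^t\gamma+b^t,$$
*where $\delta\ge0$, the set $J=\{i:\delta_i=0\}$ is nonempty, and $w$ is a $C^2$ scalar with $w,\dot w,\ddot w$ bounded. Assume that either*

*(i) $b\equiv0$; or*

*(ii) $b^t=O(e^{-\varepsilon t})$, $J=\{i,i'\}$ with $\gamma_i\ne\gamma_{i'}$, and the numbers $(\delta_l)_{l\notin J}$ are linearly independent over $\mathbb Q$.*

*Then mosaic regret is bounded.*

*Proof.* By (1), there is a constant vector $a$ such that $x^t$ is proportional to the vector
$$X_i^t=\exp\Big(a_i-\delta_it+\gamma_iw^t-\int_t^\infty b_i^s\,ds\Big).$$
Hence $x^t=\hat x(w^t)+O(e^{-\varepsilon t})$, where $\hat x(w)$ is the distribution on $J$ proportional to $e^{a_i+\gamma_iw}$. Fix a semialgebraic partition $\Omega$. On the simplex, its defining polynomials may be taken homogeneous and nonzero.

*Step 1: $w^t$ usually determines the cell.* For a defining polynomial $P=\sum_\alpha P_\alpha x^\alpha$, group the monomials with $P_\alpha\neq0$ by their decay rate:
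$$h_\mu(w)=\sum_{\langle\alpha,\delta\rangle=\mu}P_\alpha e^{\langle\alpha,a\rangle+\langle\alpha,\gamma\rangle w}.$$
In case (i), $P(X^t)=\sum_\mu e^{-\mu t}h_\mu(w^t)$ exactly, and we discard the $h_\mu$ that vanish identically. In case (ii), $P(X^t)=\sum_\mu e^{-\mu t}(h_\mu(w^t)+O(e^{-\varepsilon t}))$. Here the monomials in one group have the same degree and the same exponents off $J$. They therefore have distinct values of $\langle\alpha,\gamma\rangle$, so no $h_\mu$ vanishes identically.

In both cases, either $P(x^t)\equiv0$, or the least remaining $\mu$ gives
$$e^{\mu t}P(X^t)=h(w^t)+O(e^{-\varepsilon t})$$
for a nonzero analytic function $h$. On a compact interval containing the range of $w$, this function has finitely many zeros, each of finite order. Let $Z$ collect these zeros over all defining polynomials. For suitable constants, call $t$ *bad* if $\operatorname{dist}(w^t,Z)\le Ce^{-\varepsilon t}$. At all large times that are not bad, $P(x^t)$ has the sign of $h(w^t)$. So there is a Borel function $\kappa$ with $x^t\in\Omega_{\kappa(w^t)}$ at those times.

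*Step 2: $w$ has finite total variation over the bad times.* Fix $w_0\in Z$ and an integer $N\ge0$. Put $\eta=Ce^{-\varepsilon N}$, and let $\chi^t$ be $w^t-w_0$ truncated to $[-\eta,\eta]$. Integration by parts gives
$$\int_N^{N+1}\mathbb 1[\,|w-w_0|\le\eta\,]\,\dot w^2\,dt=\int_N^{N+1}\dot w\dot\chi\,dt=\big[\dot w\chi\big]_N^{N+1}-\int_N^{N+1}\ddot w\chi\,dt=O(\eta).$$
By Cauchy–Schwarz, the same integral with $|\dot w|$ in place of $\dot w^2$ is $O(\sqrt\eta)$. Summing over $N$ and $w_0$ yields $\int_{\rm bad}|\dot w|\,dt<\infty$.

*Step 3: the regret telescopes.* Let $\phi$ be affine on each cell. Choose in $\Omega_l$ an affine basis of its affine hull. Using barycentric coordinates, extend $\phi|_{\Omega_l}$ to an affine map $\phi_l$ on the whole space, with coefficients bounded independently of $\phi$. The function
$$\psi(w)=\big\langle\phi_{\kappa(w)}(\hat x(w))-\hat x(w),\gamma\big\rangle$$
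is then bounded independently of $\phi$. Since $\langle\phi(x),\delta\rangle\ge0$ and $\langle x^t,\delta\rangle=O(e^{-\varepsilon t})$,
$$\langle\phi(x^t)-x^t,u^t\rangle\le\psi(w^t)\dot w^t+Ce^{-\varepsilon t}+C|\dot w^t|\,\mathbb 1[t\text{ is bad}].$$
The first term integrates to $\int_{w^0}^{w^T}\psi(w)\,dw$, which is bounded. The other two terms are integrable. ∎

### 4.3 Case I: All $2\times m$ Games

We proceed in two steps. We first show that the row player's time-average converges. We then show that its cumulative deviation from the limit is either bounded or eventually monotone.

Write $p=x_1$, $z=\operatorname{logit}p=\ln\frac p{1-p}$, and $\bar p^t=\frac1t\int_0^tp^s\,ds$, so that $\dot{\bar p}=(p-\bar p)/t$. Put $a_j=A_{1j}-A_{2j}$. Against $p=r$, column $j$ earns $\ell_j(r)=B_{2j}+\gamma_jr$, where $\gamma_j=B_{1j}-B_{2j}$. Let
$$\delta_j(r)=\max_l\ell_l(r)-\ell_j(r),\qquad J(r)=\{j:\delta_j(r)=0\}.$$
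By (1),
$$\dot z^t=F(t,\bar p^t),\qquad F(t,r)=\frac{\sum_ja_jy_j^0e^{-t\delta_j(r)}}{\sum_jy_j^0e^{-t\delta_j(r)}} .$$

Call $0$, $1$ and the kinks of $\max_l\ell_l$ *breakpoints*. Strictly between consecutive breakpoints, the set $J(r)$ is constant, its members have the same $\ell_j$, and it is contained in the sets $J$ at both ends. Define
$$w_r^t=\int_0^t(p^s-r)\,ds=t(\bar p^t-r),\qquad F_r(w)=\frac{\sum_{j\in J(r)}a_jy_j^0e^{\gamma_jw}}{\sum_{j\in J(r)}y_j^0e^{\gamma_jw}} .$$
If $r$ is not a breakpoint, $F_r$ is constant. Let $Q\subseteq[0,1]$ be a compact interval that contains $r$ and no breakpoint other than possibly $r$. On $Q$, the gaps $\delta_j$ with $j\notin J(r)$ are bounded away from zero. Therefore
$$\dot z^t=F_r(w_r^t)+O(e^{-\varepsilon t})\qquad\text{whenever }\bar p^t\in Q. \tag{3}$$

#### 4.3.1 Convergence of the Time-Average

Berger (2005) proved that fictitious play approaches equilibrium in nondegenerate $2\times m$ games, and Hofbauer et al. (2009) related time-averages of RD to best-response dynamics. Since we need degenerate games as well, we argue directly with two Lyapunov functions.

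**Proposition 4.7.** *In every $2\times m$ game, $\bar p^t$ converges.*

*Proof. Step 1: a first Lyapunov function.* Put $V(t,r)=\int_0^rF(t,r')\,dr'$. Differentiation gives $|\partial_tF|\le C\sum_j\delta_j(r)e^{-t\delta_j(r)}$. Each $\delta_j$ is nonnegative and piecewise affine. On a piece with slope $\sigma\ne0$, the integral of $\delta_je^{-t\delta_j}$ is at most $1/(|\sigma|t^2)$. On a constant piece it is zero or exponentially small. Hence $|\partial_tV|\le C/t^2$ for $t\ge1$. So $V(t,\cdot)$ converges uniformly to a continuous function $V_\infty$, whose slope at a non-breakpoint $r$ is the constant $F_r$.

Let $K=\ln(1+e^z)-\bar pz\ge0$ and $\Lambda=K/t-V(t,\bar p)$. Since $\dot K=(p-\bar p)\dot z-z\dot{\bar p}$,
$$\dot\Lambda=-\frac{K+z(p-\bar p)}{t^2}-\partial_tV .$$
The quantity $\ln(1+e^z)-pz$ is the binary entropy of $p$, so $z(p-\bar p)\ge K-\ln2$. Thus $\dot\Lambda\le(C-2K)/t^2$. As $\Lambda$ is bounded below, it converges, and $\int_1^\infty Kt^{-2}\,dt<\infty$.

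Since $z=O(t)$, the derivative $\dot K$ is bounded for $t\ge1$. If $K^t\ge\eta t$, then $K\ge\eta t/2$ on $[t,(1+c\eta)t]$. This interval contributes to the last integral at least a positive amount independent of $t$. It follows that $K/t\to0$, and hence that $V_\infty(\bar p^t)$ converges.

*Step 2: a second Lyapunov function.* The limit points of $\bar p$ form an interval $[l,h]$, on which $V_\infty$ is constant by Step 1. Suppose that $l<h$. Let $l=r_0<\dots<r_N=h$ consist of $l$, $h$ and the breakpoints between them. Then $F_r\equiv0$ for $r$ in each interval $(r_{i-1},r_i)$.

As $w\to+\infty$, the weights in $F_{r_i}(w)$ concentrate exponentially fast on the members of $J(r_i)$ of largest slope. These are the best responses just to the right of $r_i$. So $F_{r_i}$ decays exponentially at $+\infty$ if $i<N$, and likewise at $-\infty$ if $i>0$. Put $U_i(w)=\int_0^wF_{r_i}$.

Choose a smooth nondecreasing function $\theta:[0,1]\to[l,h]$ that equals $r_i$ near each $r_i$. Let $\Theta(r)=\int_0^r\theta'(s)\operatorname{logit}s\,ds$, and define
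$$E=\ln(1+e^z)-\theta(\bar p)z+\Theta(\bar p)-\sum_{i=0}^NU_i(w_{r_i}).$$
Then
$$\dot E=(p-\theta(\bar p))\dot z-\sum_i(p-r_i)F_{r_i}(w_{r_i})-\mathcal D,\qquad\mathcal D=\theta'(\bar p)\,(z-\operatorname{logit}\bar p)\,\dot{\bar p}.$$
We have $\mathcal D\ge0$, because its last two factors both have the sign of $p-\bar p$.

Take $\kappa>0$ so small that the closed $\kappa$-neighborhoods of the $r_i$ are disjoint, contain no other breakpoint, and satisfy $\theta=r_i$ on them. For large $t$ we have $\bar p\in(l-\kappa,h+\kappa)$. So every term of the sum with $|\bar p-r_i|>\kappa$ is exponentially small in $t$. If $|\bar p-r_i|\le\kappa$ for some $i$, then by (3) that term cancels $(p-\theta(\bar p))\dot z$ up to an exponentially small error. If there is no such $i$, then $\dot z$ is itself exponentially small by (3). In all cases,
$$\dot E=-\mathcal D+O(e^{-\varepsilon t}).$$
Whenever $\bar p\in(l,h)$, we have $w_{r_0}>0>w_{r_N}$. At such times all the $U_i(w_{r_i})$ are uniformly bounded, so $E\ge-C$. These times are arbitrarily large, and therefore $\int_1^\infty\mathcal D\,dt<\infty$.

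*Step 3: each crossing has a fixed cost.* Choose $r_0<b<b'<b''<r_1$ such that, within $[r_0,r_1]$, the derivative $\theta'$ vanishes outside $[b,b']$. There are infinitely many disjoint time intervals, tending to infinity, during which $\bar p$ goes from $b$ to $b''$ inside $[b,b'']$. At the end of each, $\dot{\bar p}\ge0$, so $p\ge b''$. During each, $\dot z$ is exponentially small, so $z\ge\operatorname{logit}b''-o(1)$ throughout.

On late intervals, therefore, $z-\operatorname{logit}\bar p\ge c$ and $\dot{\bar p}>0$ wherever $\theta'(\bar p)\ne0$. Each such interval contributes at least $c\int\theta'(\bar p)\dot{\bar p}\,dt=c(r_1-r_0)$ to $\int\mathcal D\,dt$. This contradicts Step 2, so $l=h$. ∎

#### 4.3.2 Bounded Oscillation or One-Sided Convergence

Let $p_*=\lim\bar p^t$ and $w=w_{p_*}$. Then $w^t=o(t)$ and $\dot w=p-p_*$.

**Proposition 4.8.** *Either $w$ is bounded, or $p^t\to p_*$ and $p^t-p_*$ eventually has a constant nonzero sign.*

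*Proof.* Suppose that $w$ is unbounded. Exchanging the rows if necessary, assume that it is unbounded above. Write $F_*=F_{p_*}$. If $F_*\equiv0$, then by (3) $p^t$ converges exponentially fast, necessarily to $p_*$, and $w$ is bounded. So $F_*$ is a nonzero bounded ratio of exponential sums. Hence $F_*(w)\sim\alpha e^{-\sigma w}$ as $w\to\infty$, for some $\alpha\ne0$ and $\sigma\ge0$.

Let $D(p)$ be the Kullback–Leibler divergence $\mathrm{KL}((p_*,1-p_*)\,\|\,(p,1-p))$. Its time derivative is $\dot w\dot z$. Integrating and using (3), we obtain
$$D(p^t)=W(w^t)+O(e^{-\varepsilon t}) \tag{4}$$
for a primitive $W$ of $F_*$. The function $W$ is eventually monotone. Its limit is either nonzero (possibly infinite), or zero, in which case $W(w)=-\int_w^\infty F_*$. Either way, there is $w_1$ such that $|W(w)|\ge ce^{-\sigma w}$ for $w\ge w_1$.

Since $w^t=o(t)$, the right side of (4) is nonzero at all large times with $w^t\ge w_1$. Hence $\dot w\neq0$ at those times. There are arbitrarily large times with $w>w_1$ and $\dot w>0$, and after one of them $\dot w$ stays positive forever. Thus eventually $p>p_*$, and $w\to\infty$.

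By (4), $D(p^t)$ now converges in $[0,\infty]$. As $D$ is strictly increasing on $[p_*,1)$, $p^t$ converges. Its limit must equal the limit $p_*$ of its averages. ∎

*Proof of Theorem 4.2.* The row player is covered by Theorem 4.1(a). The column player's utilities are
$$u^t=\big(\max_l\ell_l(p_*)\big)\mathbf 1-\delta(p_*)+\dot w^t\gamma,$$
and $\dot w,\ddot w$ are bounded. If $w$ is bounded, Lemma 4.6(i) applies. Otherwise, by Proposition 4.8, $p^t$ eventually lies strictly between two fixed consecutive breakpoints. A single column $j$ is then a best response at all large times. So $\mathrm{Dyn}_T=R_T(e_j)+O(1)$, which is bounded by (2). ∎

### 4.4 Case II: Zero-Sum Games with Small Equilibrium Support

The next lemma is a quantitative form of the familiar Kullback–Leibler argument for convergence to the equilibrium support (Mertikopoulos et al., 2018). It holds for every $k$.

**Lemma 4.9.** *In a regular zero-sum game, the probabilities of strategies outside $S$ and $S'$ decay exponentially. Moreover, the integrals over $[0,T]$ of $x-x^*$, $y-y^*$ and $x^\top Ay-v$ are bounded in $T$.*

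*Proof.* The function $D=\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y)$ satisfies $\dot D=-\langle\delta,x\rangle-\langle\delta',y\rangle\le0$. So the probabilities on the supports stay bounded away from zero, and those off the supports are integrable.

Consequently $\Gamma^t=\int_0^t(y^s-y^*)\,ds$ is within bounded distance of a vector with sum zero supported on $S'$. For $i,i'\in S$, the difference $(A\Gamma^t)_i-(A\Gamma^t)_{i'}$ equals $\ln(x_i^t/x_{i'}^t)$ up to a constant, and so it is bounded. By nondegeneracy, $\Gamma^t$ is bounded. Hence $\int_0^tAy^s\,ds=t(v\mathbf 1-\delta)+O(1)$.

Now (1) gives $x_i^t=O(e^{-\delta_it})$, and (2) with $i\in S$ gives $\int_0^T(x^\top Ay-v)\,dt=O(1)$. The remaining claims follow by exchanging the players. ∎

*Proof of Theorem 4.3(a).* If $k=1$, the orbit converges exponentially fast to the equilibrium, so dynamic regret is bounded.

If $k=2$, say $S'=\{1,2\}$, put $w^t=\int_0^t(y_1^s-y_1^*)\,ds$ and $\gamma=A(e_1-e_2)$. By Lemma 4.9, $w$ is bounded and
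$$Ay^t=v\mathbf 1-\delta+\dot w^t\gamma+O(e^{-\varepsilon t}).$$
The derivatives $\dot w,\ddot w$ are bounded, and the two entries of $\gamma$ on $S$ differ by nondegeneracy. For fixed supports, $v$ and $y^*$ depend only on the submatrix $A_{S,S'}$. Each gap $\delta_i$ with $i\notin S$ is then a nonconstant affine function of row $i$. So these gaps are linearly independent over $\mathbb Q$ for almost every $A$, and Lemma 4.6(ii) applies. The column player is symmetric. ∎

## 5 Limits of Φ-Regret Minimization in Zero-Sum Games

We now prove parts (b) and (c) of Theorem 4.3. Throughout this section the game is regular, and $d=k-1\ge1$.

### 5.1 Reduction to the Equilibrium Support

The singular value decomposition with respect to the weights $x^*$ and $y^*$ gives
$$A_{ij}=v+\sum_{a=1}^d\omega_a\,\xi_a(i)\,\eta_a(j)\qquad(i\in S,\ j\in S'), \tag{5}$$
with all $\omega_a>0$. Here $(\xi_a)$ and $(\eta_a)$ are orthonormal bases of the mean-zero functions in $L^2(x^*)$ and $L^2(y^*)$. Define $\zeta=(z,w)\in\mathbb R^{2d}$ by
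$$x_i\propto x_i^*e^{\sum_az_a\xi_a(i)}\ \text{ on }S,\qquad y_j\propto y_j^*e^{\sum_aw_a\eta_a(j)}\ \text{ on }S'.$$
Let $\rho$ list the probabilities outside the supports. Then $(\zeta,\rho)$ are coordinates, with the equilibrium at the origin. Put
$$f(z)=\ln\mathbb E_{x^*}e^{\sum_az_a\xi_a},\qquad g(w)=\ln\mathbb E_{y^*}e^{\sum_aw_a\eta_a}.$$
On the invariant face $\rho=0$, RD reads
$$\dot z_a=\omega_aY_a,\qquad\dot w_a=-\omega_aX_a,\qquad\text{where }X_a=\partial_af=\mathbb E_x\xi_a,\quad Y_a=\partial_ag=\mathbb E_y\eta_a. \tag{6}$$
This is the Hamiltonian structure of Hofbauer (1996). The Hamiltonian is $H=f+g=\frac12|\zeta|^2+O(|\zeta|^3)$, and the canonical pairs are $(z_a,w_a)/\sqrt{\omega_a}$. Let $\varphi_t$ denote the flow of (6).

The following lemma transfers conclusions from this face to the interior. It is a case of the classical theory of asymptotic phase (Fenichel, 1974), and we include a proof.

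**Lemma 5.1.** *Near the origin there is a $C^1$ map $\pi(\zeta,\rho)\in\mathbb R^{2d}$, with $\pi(\zeta,0)=\zeta$, such that the orbit of $(\zeta,\rho)$ is within $O(e^{-\varepsilon t})$ of $(\varphi_t(\pi(\zeta,\rho)),0)$. In particular, $(\zeta,\rho)\mapsto(\pi,\rho)$ is a local diffeomorphism at the origin.*

*Proof.* Let $\mathcal V$ be the vector field (6). The full dynamics has the smooth form
$$\dot\zeta=\mathcal V(\zeta)+M(\zeta,\rho)\rho,\qquad\dot\rho_l=\lambda_l(\zeta,\rho)\rho_l,$$
where $\lambda_l\le-\sigma<0$ near the origin because the gaps are positive. We allow $\rho_l$ to have either sign. Since $\dot H=O(|\zeta||\rho|)$, the small sublevel sets of $H+|\rho|$ are forward invariant. The flow $\varphi$ preserves $H$ in both time directions.

The linearization at the origin is block triangular, with a skew-symmetric block and a negative diagonal block. It therefore generates a bounded semigroup. Put $\beta=\sigma/5$. On a small enough sublevel set, Gronwall's inequality bounds the first derivatives of the full time-$t$ map and of $\varphi_{\pm t}$ by $Ce^{\beta t}$, and the second derivatives of $\varphi_{-t}$ by $Ce^{3\beta t}$. From $\rho_l^t=\rho_l^0\exp\int_0^t\lambda_l$, both $\rho^t$ and its derivative in the initial condition are $O(e^{(\beta-\sigma)t})$. Hence
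$$\pi=\lim_{t\to\infty}\varphi_{-t}(\zeta^t)=\zeta^0+\int_0^\infty D\varphi_{-t}(\zeta^t)\,M(\zeta^t,\rho^t)\rho^t\,dt$$
converges in $C^1$, since $|\rho^t|\le Ce^{-\sigma t}$ and the derivative of the integrand is $O(e^{(4\beta-\sigma)t})$. The tail of the integral is $O(e^{(\beta-\sigma)t})$, so $|\zeta^t-\varphi_t(\pi)|=O(e^{(2\beta-\sigma)t})$. ∎

### 5.2 Linear Strong Swap Regret

**Lemma 5.2.** *The initial conditions whose orbits converge to the equilibrium form a null set.*

*Proof.* As $\varphi$ preserves $H$, such an orbit eventually lies in the local set $\{\pi=0\}$. This set is null by Lemma 5.1. So are its preimages under the flow at integer times. ∎

**Proposition 5.3.** *Along any orbit that does not converge to the equilibrium, both players have linear dynamic regret.*

*Proof.* By Lemma 4.9, $\mathrm{Dyn}_T=\int_0^T(\max_i(Ay^t)_i-v)\,dt+O(1)$. The integrand is nonnegative and vanishes only at $y=y^*$. Suppose that its integrals over $[t,t+1]$ have lower limit zero. By compactness, the orbit has a limit point whose own orbit satisfies $y\equiv y^*$ on $[0,1]$.

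At that point $x$ is supported on $S$, and $\dot y=0$ makes $A^\top x$ constant on $S'$. Nondegeneracy gives $x=x^*$. The nonincreasing function $D$ of Lemma 4.9 thus tends to zero, so the orbit converges, a contradiction. The column player is symmetric. ∎

*Proof of Theorem 4.3(b).* In almost every game, a player with at least three strategies has reduced rank at least two. Combine Theorem 4.1(b), Lemma 5.2 and Proposition 5.3. ∎

**Remark 5.4.** The deviation built for Theorem 4.1(b) takes finitely many values and does not depend on $T$. It is thus constant on the cells of a finite Borel partition, which depends on the orbit. By Theorem 4.3(b), Theorem 4.2 would be false for arbitrary Borel partitions, already in $2\times3$ zero-sum games.

### 5.3 Linear Swap Regret

Now let $d\ge2$. Sato et al. (2002) observed invariant tori of RD numerically in Rock–Paper–Scissors games. We show that such tori exist in almost every game, and that on most of those near the equilibrium the players' strategies remain correlated. This correlation forces linear swap regret.

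#### 5.3.1 Invariant Tori

Introduce action-angle variables by $z_a=\sqrt{2\omega_aI_a}\sin\vartheta_a$ and $w_a=\sqrt{2\omega_aI_a}\cos\vartheta_a$. Then $H=\langle\omega,I\rangle+H_3+H_4+\cdots$, where
$$H_3=\tfrac16\sum_{a,b,c}(f_{abc}z_az_bz_c+g_{abc}w_aw_bw_c),\qquad f_{abc}=\mathbb E_{x^*}[\xi_a\xi_b\xi_c],\quad g_{abc}=\mathbb E_{y^*}[\eta_a\eta_b\eta_c].$$
Expand $H_3=\sum_\nu h_\nu(I)e^{\mathrm i\langle\nu,\vartheta\rangle}$, where $\|\nu\|_1\in\{1,3\}$. If the $\omega_a$ are rationally independent, the Birkhoff normal form is $\langle\omega,I\rangle+N(I)+O(|\zeta|^5)$. The quadratic form $N$ is given by the standard second-order formula
$$N(I)=\overline{H_4}(I)-\frac12\sum_\nu\frac{\langle\nu,\nabla_I|h_\nu|^2\rangle}{\langle\nu,\omega\rangle}, \tag{7}$$
where the bar denotes the average over the angles.

We use the KAM theorem at an elliptic equilibrium in the following form (Arnold, 1963; Pöschel, 1982; Arnold et al., 2006, Section 6.3).

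**Theorem 5.5 (KAM).** *Let $H=\langle\omega,I\rangle+O(|\zeta|^3)$ be real-analytic, with rationally independent $\omega_a$ and nondegenerate $N$. For each $\beta>0$, consider the points $\zeta$ with $|\zeta|<r$ that lie on an invariant torus on which $|I-I(\zeta)|\le\beta r^2$. Their proportion in this ball tends to one as $r\to0$.*

**Lemma 5.6.** *In almost every zero-sum game with $k\ge3$, the $\omega_a$ are rationally independent, $N$ is nondegenerate, and $f_{112}\,g_{112}\neq0$.*

*Proof.* The parameters $(v,x^*,y^*,\xi,\eta,\omega)$ in (5) form a manifold of dimension $1+2d+d(d-1)+d=k^2$, which (5) maps smoothly to the $k\times k$ matrices. Null sets are mapped to null sets, and there are finitely many choices of supports. So it suffices to prove the claims for almost all parameters.

Fix $x^*$ and $a\ne b$. The coefficient $f_{aab}$ is analytic on the orthogonal group of bases $\xi$. Changing the sign of $\xi_a$ preserves it and exchanges the two components of the group. If it vanished on a set of positive measure, it would therefore vanish identically. The odd function $\xi\mapsto\mathbb E_{x^*}\xi^3$ would then have zero derivative on the connected unit sphere of mean-zero functions, and so would be zero. But some $i\in S$ has $x_i^*<1/2$, and $\mathbb 1_{\{i\}}-x_i^*$ has third moment $x_i^*(1-x_i^*)(1-2x_i^*)\ne0$. Thus almost surely all $f_{aab}$ with $a\ne b$ are nonzero, and likewise all $g_{aab}$.

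Fix such $x^*,y^*,\xi,\eta$. In every monomial of $h_\nu$, the exponent of $\sqrt{\omega_aI_a}$ has the parity of $\nu_a$. So $|h_\nu|^2$, like $\overline{H_4}$, is a polynomial in the products $\omega_aI_a$. By (7), $\det N$ is a rational function of $\omega$. It remains to show that this function is not identically zero.

At $\omega^0=(1,2,4,\dots,2^{d-1})$, the only denominators in (7) that vanish are those with $\nu=\pm(2e_a-e_b)$, where $b=a+1$. For these $\nu$, direct expansion gives
$$|h_\nu|^2=c_a(\omega)I_a^2I_b,\qquad c_a(\omega)=\tfrac1{32}\,\omega_a^2\omega_b\,(f_{aab}^2+g_{aab}^2)>0 .$$
The pair $\pm\nu$ contributes $c_a(\omega)(I_a^2-4I_aI_b)/(2\omega_a-\omega_b)$ to $N$. Let $\omega\to\omega^0$ along the path $\omega_1=1$, $\omega_{a+1}=2\omega_a-s\,c_a(\omega^0)$, $s\to0$. Then
$$sN\to\sum_{a<d}(I_a^2-4I_aI_{a+1}).$$
The matrix of the limit is tridiagonal, with diagonal $(1,\dots,1,0)$ and off-diagonal entries $-2$. Its leading minors satisfy $D_0=D_1=1$ and $D_j=D_{j-1}-4D_{j-2}$ for $2\le j<d$, so these minors are odd. The determinant is $-4D_{d-2}\neq0$.

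Hence $\det N\ne0$ for almost every $\omega$. Rational independence also holds almost everywhere. ∎

#### 5.3.2 Persistent Correlation

**Proposition 5.7.** *Under the conclusions of Lemma 5.6, the set*
$$\mathcal G=\Big\{\zeta:\ \liminf_{T\to\infty}\frac1T\Big|\int_0^T(X_2Y_2)(\varphi_t\zeta)\,dt\Big|>0\Big\}$$
*has density one at the origin of $\mathbb R^{2d}$.*

*Proof. Step 1: averaging.* Let $\mathcal L$ denote differentiation along (6). Its linear part acts diagonally on monomials in the variables $z_a\pm\mathrm iw_a$. By rational independence, the kernel is spanned by the monomials in $I$. Removing all other terms successively in degrees two, three and four gives
$$X_2Y_2=\mathcal LQ+P(I)+O(|\zeta|^5) \tag{8}$$
for polynomials $Q$ and $P$. The leading term $z_2w_2$ has zero angular average, so $P$ is a quadratic form.

*Step 2: $P\neq0$.* Since $\omega_a/\omega_1\notin\mathbb Z$ for $a\ne1$, Lyapunov's center theorem gives, for small $r$, periodic orbits of frequency $\hat\omega=\omega_1+O(r)$ with
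$$z_1=r\sin\hat\omega t+O(r^2),\qquad w_1=r\cos\hat\omega t+O(r^2),$$
and with all other coordinates $O(r^2)$. Along these orbits, (6) yields
$$\dot X_2=\omega_2Y_2+\omega_1f_{112}\,z_1w_1+O(r^3),\qquad\dot Y_2=-\omega_2X_2-\omega_1g_{112}\,z_1w_1+O(r^3).$$
Put $\psi=2\hat\omega t$ and $\mu=\omega_2/(2\omega_1)$. Since $X_2,Y_2=O(r^2)$, these equations become
$$\frac{dX_2}{d\psi}=\mu Y_2+\frac{r^2}4f_{112}\sin\psi+O(r^3),\qquad\frac{dY_2}{d\psi}=-\mu X_2-\frac{r^2}4g_{112}\sin\psi+O(r^3).$$
As $2\mu\notin\mathbb Z$, this linear system has a unique $4\pi$-periodic solution, which depends boundedly on the forcing. Substitution shows that, up to $O(r^3)$,
$$X_2=\frac{r^2(-f_{112}\cos\psi+\mu g_{112}\sin\psi)}{4(1-\mu^2)},\qquad Y_2=\frac{r^2(g_{112}\cos\psi+\mu f_{112}\sin\psi)}{4(1-\mu^2)} .$$
The mean of $X_2Y_2$ over a period is therefore
$$-\frac{f_{112}\,g_{112}}{32(1-\mu^2)}\,r^4+O(r^5).$$
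By (8), this mean also equals $P(e_1)r^4/(4\omega_1^2)+O(r^5)$. So $P(e_1)\neq0$.

*Step 3: passing to the tori.* Fix $\beta\in(0,1)$. For a point $\zeta$ supplied by Theorem 5.5, equation (8) gives
$$\frac1T\int_0^TX_2Y_2\,dt=P(I(\zeta))+O(\beta r^4)+O(r^5)+O(1/T),$$
with constants that depend only on the game. For $r<\beta$, such a point belongs to $\mathcal G$ unless $|P(I(\zeta))|\le C\beta r^4$. By homogeneity, the proportion of the ball where this inequality holds does not depend on $r$. Since $P\ne0$, that proportion tends to zero with $\beta$. Let $r\to0$ and then $\beta\to0$. ∎

*Proof of Theorem 4.3(c).* Consider first the orbit of a point of $\mathcal G$ in the subgame $S\times S'$. Put $M_{ii'}=\int_0^Tx_i\,((Ay)_{i'}-v)\,dt$ for $i,i'\in S$. Then
$$\mathrm{Swap}_T=\sum_i\max_{i'}M_{ii'}-\sum_iM_{ii},$$
and the last sum is bounded by Lemma 4.9. For each $i$ we have $\sum_{i'}x_{i'}^*M_{ii'}=0$, so
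$$\max_{i'}M_{ii'}\ge\big(\min_{l\in S}x_l^*\big)\max_{i'}|M_{ii'}| .$$
By (5),
$$\sum_{i,i'}\xi_2(i)\,x_{i'}^*\,\xi_2(i')\,M_{ii'}=\omega_2\int_0^TX_2Y_2\,dt .$$
Hence $\mathrm{Swap}_T\ge c\,\big|\int_0^TX_2Y_2\,dt\big|-C$, which is linear. Exchanging the players leads to the same integral, so the column player's swap regret is linear too.

Allowing swaps to strategies outside the supports can only increase regret. Swap regret is a maximum of finitely many integrals of bilinear functions of $(x,y)$, so it differs by $O(1)$ between exponentially asymptotic orbits. Thus both players have linear swap regret from every interior point near the equilibrium with $\pi(\zeta,\rho)\in\mathcal G$. The local diffeomorphism of Lemma 5.1 fixes the origin and preserves $\rho$. By Proposition 5.7, these points have density one at the equilibrium. ∎

## 6 Discussion

The theorem of Piliouras et al. (2021) extends in two different ways. The strong swap guarantee holds for any player of reduced rank one, against any opponent. In higher rank, a player's mixed strategy almost always reveals its current best response, and strong swap regret becomes dynamic regret. The mosaic guarantee reaches further, to all $2\times m$ games and to almost all zero-sum games with equilibrium support at most two. In these games, self-play controls deviations that are neither exact nor continuous, and so fall outside the guarantees of Soleymani et al. (2026).

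Theorem 4.3(c) shows that mosaic regret is not minimized in typical $3\times3$ zero-sum games with a fully mixed equilibrium. The correlation responsible is of fourth order in the distance to equilibrium, so it may be hard to detect numerically. Being a statement about almost every game, the theorem does not decide the three particular matrices simulated by Piliouras et al. (2021). We also do not know whether its conclusion holds from almost every initial condition, or whether Theorem 4.2 has a counterpart for multiplicative weights with vanishing step sizes.
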